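**Highlights**

Claude

*Autonomous unpublished manuscript*

- The generalization rate of $ELM_M^{AUC}$ is improved from $\sqrt{n_h\log m/m}$ to $n_h/m$.
- Centering and clipping the output removes all assumptions on the features and all dependence of the sample error on the regularization coefficient.
- An ensemble attains a high-probability bound in which all classes share one confidence budget.
- Matching lower bounds hold for every number of classes and every list of class sizes.

# Minimax rates for multi-class AUC optimization via clipped extreme learning machines

**Abstract**

Yang, Zhang, Lu, Zhang and Kalui introduced $ELM_M^{AUC}$, an extreme learning machine that minimizes the square surrogate of the multi-class AUC. For $m$ instances and $n_h$ neurons, they bounded its sample error by a multiple of $\sqrt{n_h\log m/m}$. We determine the optimal rate for this problem. With $n_c$ classes of sizes $n_j$, the centered and clipped output of their algorithm has expected sample error $O(n_c\sum_j\min\{1,n_h/n_j\})$ for every distribution and every hidden layer. The unmodified algorithm has the same rate up to a norm factor. At confidence $1-\delta$, the optimal rate is obtained by replacing $n_h$ with $n_h+k_j$ in the $j$th term and maximizing over $k_j\ge0$ with $\sum_jk_j=\log(1/\delta)$. A randomized ensemble attains it. Lower bounds match both rates up to universal constants.

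*Keywords:* Extreme learning machine (ELM), Multi-class AUC optimization, Imbalanced datasets, Minimax rates

## 1. Introduction

The metric $AUC_M$ of Hand and Till [1] gives equal weight to every ordered pair of classes, so rare classes matter as much as frequent ones. Yang et al. [2] proposed to minimize its square surrogate over the output weights of an ELM. Their main result, Theorem 6 of Ref. [2], bounds the expected excess risk by a regularized approximation error plus a sample error of order

$$n_c^{3/2}(1+\kappa\overline R)^2\Big(\sum_j\frac1{p_j}\Big)\sqrt{\frac{n_h\log m}{m}}. \tag{1}$$

Here $p_j$ are the class probabilities, $\kappa$ bounds the feature norm, and $\overline R$ bounds the norm of the output weights.

Later work has developed in several directions. Ref. [3] gives imbalance-aware bounds for $AUC_M$ with general losses and norm-bounded models, still of order $m^{-1/2}$. For the related multi-label Macro-AUC, Refs. [4, 5] use global and local Rademacher complexities, and the latter obtains fast rates under boundedness conditions. For one-sample pairwise ranking with kernels, optimal rates are known under source and capacity conditions [6]. To our knowledge, the minimax rate for the $AUC_M$ surrogate has not been determined.

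The closest distribution-free results concern ordinary regression with $n$ observations in dimension $d$. Forster and Warmuth [7] obtained expected excess risk $O(d/n)$. Mourtada, Vaškevičius and Zhivotovskiy [8] proved the same for clipped least squares, and our use of clipping and leverages comes from their work. They also showed that both estimators can fail with constant probability, and constructed another with excess risk $O((d\log(n/d)+\log(1/\delta))/n)$.

These results do not transfer directly to $AUC_M$. Clipping can increase the loss of an individual pair. The instance weights depend on the class sizes. Moreover, treating the $n_c$ subtasks separately pays for the confidence level $n_c$ times.

Our contributions are as follows. As in Ref. [2], they concern the surrogate risk.

- We replace Eq. (1) by $c\,n_c\sum_j\min\{1,n_h/(mp_j)\}$ for clipped $ELM_M^{AUC}$, with a universal constant $c$ and none of Assumptions 1–3 of Ref. [2]. For the unmodified algorithm, this is multiplied by a norm factor of the form appearing in Eq. (1) (Theorems 1 and 2).
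- We prove a high-probability bound in which $\log(1/\delta)$ is paid once for all subtasks (Theorem 3).
- We show that no learning rule improves either distribution-free rate by more than a universal factor (Theorem 4).

Section 2 fixes the notation and recalls two least squares facts. Section 3 describes the algorithms. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations

The letters $c,c'$ denote positive universal constants that may change between lines. We write $Pf=\int f\,dP$, $u_+=\max\{u,0\}$ and $[u]_M=\max\{-M,\min\{u,M\}\}$. The hidden layer is fixed, or drawn independently of the data and conditioned on.

Table 1: mathematical nomenclature

| notation | interpretation |
|---|---|
| $(x_a,y_a)_{a=1}^m$ | training data, with $n_j$ instances in class $j\in\{1,\dots,n_c\}$, $n_c\ge2$ |
| $h(x)\in\mathbb R^{n_h}$ | hidden layer features; $z(x)=(h(x),1)$ |
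| $\mathcal H$ | the functions $\beta^\top h$; the functions $\beta^\top h+\beta_0$ are called affine |
| $P_j$, $\hat P_j$ | distribution and empirical distribution of class $j$ |
| $\pi_{ij}$ | $1$ if $j=i$, and $1/(n_c-1)$ otherwise |
| $b_{ij}$ | $1$ if $j=i$, and $-1$ otherwise |
| $Q_i$, $\hat Q_i$ | $\sum_{j\ne i}\pi_{ij}P_j$ and $\sum_{j\ne i}\pi_{ij}\hat P_j$ |
| $w_{ia}$ | $\pi_{iy_a}/n_{y_a}$, the weight of instance $a$ in subtask $i$ |

Every row and column of $(\pi_{ij})$ sums to $2$. Unless stated otherwise, the labels are fixed and the $x_a\sim P_{y_a}$ are independent. The rates are expressed through

$$\varepsilon=\sum_j\min\Big\{1,\frac{n_h}{n_j}\Big\},\qquad \Phi(k)=\max\Big\{\sum_ju_j:\ 0\le u_j\le1,\ \sum_jn_ju_j\le k\Big\},$$

where an empty class contributes $1$ to $\varepsilon$. We also put $\varepsilon_i=\sum_j\pi_{ij}\min\{1,(n_h+1)/n_j\}$, so that $\sum_i\varepsilon_i\le4\varepsilon$.

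### 2.2. The square ranking loss

For probability measures $P,Q$, let $\ell(f,x,x')=(1-f(x)+f(x'))^2$ and

$$R(f)=(P\otimes Q)\ell(f,\cdot,\cdot),\qquad L(f)=P(f-1)^2+Q(f+1)^2,$$

$$\mu(f)=\tfrac12(Pf+Qf),\qquad \gamma(f)=\tfrac12(Pf-Qf).$$

A subscript $i$ means that $(P,Q)=(P_i,Q_i)$, and a hat means that empirical measures are used. The risk of Ref. [2] is

$$\overline{\mathcal R}(s)=(n_c-1)\sum_iR_i(s_i).$$

The algorithm $ELM_M^{AUC}$ returns $\hat s_i=\hat\beta_i^\top h$, where $\hat\beta_i$ minimizes $\hat R_i(\beta^\top h)+\lambda\|\beta\|^2$ and $\lambda=1/((n_c-1)C)$. Its benchmark is

$$\mathcal A_C=\inf_{\beta_1,\dots,\beta_{n_c}}\Big\{\overline{\mathcal R}(\beta_1^\top h,\dots,\beta_{n_c}^\top h)+\frac1C\sum_i\|\beta_i\|^2\Big\}.$$

Subtracting the Bayes risk from $\mathcal A_C$ gives the approximation error of Ref. [2]. We write $\mathcal A_\infty$ for the infimum without penalty.

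Define $H(u)=u/(4-u)$ on $[0,2]$ and $H(u)=1$ for $u>2$. This function is nondecreasing and $1$-Lipschitz. Maximizing a quadratic in $\tau$ shows that

$$\tau^2u-(2\tau-1)^2\le H(u)+(u-2)_+\qquad(0\le\tau\le1,\ u\ge0), \tag{2}$$

with equality if $u\le2$ and $\tau=2/(4-u)$.

The next lemma is a form of the classical link between least squares and Fisher's discriminant. See also the saddle point formulation in Ref. [9].

**Lemma 1.** *For $f\in L^2(P+Q)$ and $\tau\in\mathbb R$,*

$$R(\tau f)=\tau^2\big(L(f)-2\mu(f)^2\big)-(2\tau-1)^2+2\big(\tau(1+\gamma(f))-1\big)^2. \tag{3}$$

*Let $\lambda\ge0$, and let $g$ minimize $L+\lambda\|\beta\|^2$ over affine functions, with minimum $L^*\in[0,2]$. Put $\tau=2/(4-L^*)\in[\frac12,1]$. Then $\mu(g)=0$ and $\tau\gamma(g)=1-\tau$. Moreover, $\tau g$ minimizes $R+\lambda\|\beta\|^2$, with minimum $H(L^*)$.*

*Proof.* With $V=\operatorname{Var}_Pf+\operatorname{Var}_Qf$, we have

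$$L(f)=V+2\mu^2+2(1-\gamma)^2,\qquad R(\tau f)=\tau^2V+(1-2\tau\gamma)^2.$$

Eliminating $V$ gives Eq. (3).

Both risks are finite exactly on $L^2(P+Q)$, so $g$ exists by finite-dimensional least squares. Optimality under shifts gives $\mu(g)=0$. Optimality under scaling gives $V+\lambda\|\beta\|^2=2\gamma(1-\gamma)$. Hence $L^*=2(1-\gamma)$ and $\tau(1+\gamma)=1$.

For an affine $s$ of finite risk, apply Eq. (3) to $f=(s-\mu(s))/\tau$. The penalized risk of $s$ is at least $\tau^2L^*-(2\tau-1)^2=H(L^*)$, with equality for $s=\tau g$. □

### 2.3. Brief review of weighted least squares

Consider the minimization of $\sum_aw_a(g(x_a)-b_a)^2+\lambda\|\beta\|^2$ over affine $g$, where $w_a>0$, $b_a=\pm1$ and $\lambda\ge0$. Let $g$ be the solution with the smallest coefficient norm, $\hat L$ the minimum, and $r_a=g(x_a)-b_a$. Put

$$A=\sum_aw_az(x_a)z(x_a)^\top+\lambda\operatorname{diag}(1,\dots,1,0),\qquad q(x)=z(x)^\top A^\dagger z(x).$$

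The leverages $v_a=w_aq(x_a)$ lie in $[0,1]$ and sum to at most $n_h+1$. In particular, with weights $w_{ia}$ on any subset of the data,

$$\sum_aw_{ia}v_a\le\varepsilon_i. \tag{4}$$

A superscript $a$ means that instance $a$ is deleted and the other weights are unchanged. The following facts are standard.

**Lemma 2.** *We have $|[g(x_a)]_1-[g^a(x_a)]_1|\le2v_a$. If $\lambda>0$ and there are at least two instances, then*

$$|g^a(x)-g(x)|\le\frac{|r_a|\sqrt{v_aw_aq(x)}}{1-v_a},\qquad \hat L-\hat L^a=\frac{w_ar_a^2}{1-v_a},\qquad v_a=\frac{w_aq^a(x_a)}{1+w_aq^a(x_a)}.$$

*Proof.* If the target $b_a$ is replaced by $g^a(x_a)$, then $g^a$ solves the full problem. Fitted values are unique and linear in the targets, so $g(x_a)=(1-v_a)g^a(x_a)+v_ab_a$. The first claim follows by considering $g^a(x_a)$ below, inside and above $[-1,1]$.

In the second case, $A$ and $A^a$ are invertible. The same replacement gives

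$$g^a(x)-g(x)=\frac{w_ar_a\,z(x)^\top A^{-1}z(x_a)}{1-v_a}.$$

The three claims follow, respectively, from Cauchy–Schwarz, from evaluating the full objective at $g^a$, and from the Sherman–Morrison formula. □

## 3. Proposed Algorithms

### 3.1. Clipped $ELM_M^{AUC}$

To *discard* a class means to remove its data, set its score to zero, and solve the problem formed by the remaining classes. If fewer than two classes remain, all scores are set to zero.

Suppose the scores are bounded by $M\ge1$. The pairs involving $r$ discarded classes then contribute at most

$$18M^2(n_c-1)r \tag{5}$$

to $\overline{\mathcal R}$. The benchmark of the remaining problem is no larger than the original one.

**Algorithm 1.** Input: the data, $C>0$ and $M\ge1$.

1. Discard empty classes and compute the scores $\hat s_i$ of $ELM_M^{AUC}$.
2. Put $\tau_i=1-\hat\gamma_i(\hat s_i)$ and return $s_i^M=[\hat s_i-\hat\mu_i(\hat s_i)]_{\tau_iM}$.

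The intended choice is $M=1$. Larger values let us treat the unmodified algorithm in the same proof.

### 3.2. An ensemble for high confidence

**Algorithm 2.** Input: the data and $\delta\in(0,\frac12]$. Put $k=\log(6/\delta)$ and $B=\lceil2ke^{8k+11}\rceil$.

1. Discard the $r$ smallest classes, where $r$ is maximal subject to their total size being at most $\log(1/\delta)$. Also discard all classes with fewer than three instances.
2. Form disjoint samples $\mathcal S_1,\mathcal S_2,\mathcal S_3$, each with $\lfloor n_j/3\rfloor$ instances of every remaining class. Weights and empirical measures below are those of the indicated sample.
3. Perform $B$ independent runs. In run $\nu$:
   - Draw independent uniform $U_a\in[0,1]$ for $a\in\mathcal S_1$, and let $T_t=\{a:U_a\le t\}$.
   - For $T\subseteq\mathcal S_1$, let $g_{i,T}$ be the fit of Section 2.3 on $T$, with $\lambda=0$, weights $w_{ia}$ and targets $b_{iy_a}$. Put $f_{i,T}=[g_{i,T}]_1$.
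   - With $\hat\gamma_i$ computed on $\mathcal S_2$, set
   $$\bar f_i=4\int_{1/4}^{1/2}f_{i,T_t}\,dt,\qquad s_i^\nu=\frac{\bar f_i}{1+\hat\gamma_i(\bar f_i)_+}.$$
4. Return $s^\theta=\sum_\nu\theta_\nu s^\nu$, where the probability vector $\theta$ minimizes, on $\mathcal S_3$,
$$\frac23\sum_\nu\theta_\nu\sum_i\hat R_i(s_i^\nu)+\frac13\sum_i\hat R_i(s_i^\theta).$$

Each run needs at most $m$ least squares fits per subtask. Step 4 is a convex quadratic program, the $Q$-aggregation of Refs. [10, 11]. Since $B=O(\delta^{-8}\log(1/\delta))$, this algorithm is mainly of theoretical interest.

## 4. Generalization analysis

### 4.1. Expected risk of Algorithm 1

We start with one subtask, pass to the overall problem, and finally average over the labels.

**Lemma 3.** *If no class is empty, then*

$$\mathbb ER_i(s_i^M)\le\inf_\beta\{R_i(\beta^\top h)+\lambda\|\beta\|^2\}+cM^2\varepsilon_i.$$

*Proof.* We drop the subscript $i$, except in $\varepsilon_i$, and use Section 2.3 with weights $w_a=w_{ia}$ and targets $b_{iy_a}$. The minimizer $\hat\beta$ is unique. By Lemma 1, the centered output of $ELM_M^{AUC}$ is therefore $s_0=\tau g$, where $\tau=2/(4-\hat L)$, and

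$$\hat Ps_0=-\hat Qs_0=1-\tau.$$

Algorithm 1 returns $s=\tau[g]_M$. Call $a$ *far* if $|g(x_a)|>13M$, and let $W$ be the total weight of the far instances.

*Step 1: clipping lowers the empirical risk.* Put $u=s_0-s$. The clipping interval contains $\pm\tau$, so $(s_0\mp\tau)u\ge u^2$. Expanding the square gives

$$\begin{aligned}\hat R(s_0)-\hat R(s)&=2\hat P[(s_0-\tau)u]+2\hat Q[(s_0+\tau)u]-(\hat P\otimes\hat Q)(u(x)-u(x'))^2\\&\ge(\hat P\otimes\hat Q)(u(x)+u(x'))^2\ \ge\ \operatorname{Var}_{\hat P}u+\operatorname{Var}_{\hat Q}u.\end{aligned}$$

Both $|\hat Pu|$ and $|\hat Qu|$ are at most $1-\tau+\tau M\le M$. At a far instance, $|u|\ge6M$. Thus

$$\hat R(s)\le\hat R(s_0)-25M^2W. \tag{6}$$

*Step 2: deleting one instance.* Let $F_a(f,x)=Q\ell(f,x,\cdot)$ if $y_a=i$, and $F_a(f,x)=\hat P\ell(f,\cdot,x)$ otherwise. Put $\Gamma_a(f)=P_{y_a}F_a(f,\cdot)-F_a(f,x_a)$. The identity

$$P\otimes Q-\hat P\otimes\hat Q=(P-\hat P)\otimes Q+\hat P\otimes(Q-\hat Q)$$

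gives $R(s)-\hat R(s)=\sum_aw_a\Gamma_a(s)$.

Let $s^a=\tau^a[g^a]_M$, where $\tau^a=2/(4-\hat L^a)$. Neither $s^a$ nor $F_a$ depends on $x_a$, so $\mathbb E\Gamma_a(s^a)=0$. If $a$ is not far, then

$$|s(x)-s^a(x)|\le14M\big(w_ar_a^2+v_a+\min\{1,w_aq(x)\}\big).$$

This is trivial if $v_a>\frac12$, because the left side is at most $2M$. Otherwise it follows from Lemma 2, $|r_a|\le14M$, $|\tau-\tau^a|\le\frac12|\hat L-\hat L^a|$ and $2\sqrt{v_aw_aq}\le v_a+w_aq$.

For scores in $[-M,M]$, the loss lies in $[0,9M^2]$ and is $6M$-Lipschitz in each score. Hence, for every $a$,

$$|\Gamma_a(s)-\Gamma_a(s^a)|\le18M^2I[a\text{ far}]+cM^2\Big(w_ar_a^2+v_a+(P_{y_a}+Q+\hat P)\min\{1,w_aq\}\Big). \tag{7}$$

*Step 3: summation.* Since $\sum_aw_ar_a^2\le2$, we have $\sum_aw_a^2r_a^2\le2\max_aw_a\le2\varepsilon_i$. Next, $q\le q^a$, and $q^a$ is independent of $x_a$. The last identity of Lemma 2 thus yields

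$$\mathbb EP_{y_a}\min\{1,w_aq\}\le\mathbb E\min\{1,w_aq^a(x_a)\}\le2\mathbb Ev_a.$$

For any $w>0$, this and $Q=\sum_{a:y_a\ne i}w_aP_{y_a}$ give

$$\mathbb EQ\min\{1,wq\}\le2\sum_aw_a\Big(1+\frac w{w_a}\Big)\mathbb Ev_a\le2\varepsilon_i+2w(n_h+1).$$

Also $\hat P\min\{1,wq\}\le w\sum_av_a\le w(n_h+1)$. Both integrals are at most $1$, so

$$\mathbb E(Q+\hat P)\min\{1,w_aq\}\le2\varepsilon_i+3\min\{1,w_a(n_h+1)\}.$$

Finally, $\sum_aw_a=2$ and $\sum_aw_a\min\{1,w_a(n_h+1)\}\le\varepsilon_i$. Summing Eq. (7) with weights $w_a$ and using Eq. (4), we obtain

$$\mathbb E[R(s)-\hat R(s)]\le18M^2\mathbb EW+cM^2\varepsilon_i.$$

By Eq. (6), $\mathbb ER(s)\le\mathbb E\hat R(s_0)+cM^2\varepsilon_i$. For every fixed $\beta$ we have $\hat R(s_0)\le\hat R(\beta^\top h)+\lambda\|\beta\|^2$. Taking expectations completes the proof. □

**Theorem 1.** *For all class distributions, hidden layers and training labels, and all $C>0$ and $M\ge1$,*

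$$\mathbb E\overline{\mathcal R}(s^M)\le\mathcal A_C+cM^2(n_c-1)\sum_j\min\Big\{1,\frac{n_h}{n_j}\Big\}.$$

*If $\|h(x)\|\le\kappa$ for all $x$, the unmodified $ELM_M^{AUC}$ satisfies this bound with $M=1+4\kappa\sqrt{(n_c-1)C}$.*

*Proof.* Sum Lemma 3 over the nonempty classes, and use Eq. (5) for the empty ones.

For the second claim, comparison with $\beta=0$ gives $\|\hat\beta_i\|^2\le(n_c-1)C$. The centered score is then at most $M/2\le\tau_iM$ in absolute value. So clipping has no effect, and centering does not change the risk. □

**Theorem 2.** *If the labels are independent with $\mathbb P(y=j)=p_j$, then*

$$\mathbb E\overline{\mathcal R}(s^M)\le\mathcal A_C+cM^2(n_c-1)\sum_j\min\Big\{1,\frac{n_h}{mp_j}\Big\}.$$

*The statement about the unmodified algorithm carries over.*

*Proof.* Use $\min\{1,n_h/n_j\}\le2n_h/(n_j+1)$ and the binomial bound $\mathbb E(n_j+1)^{-1}\le((m+1)p_j)^{-1}$. □

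**Remark 1.** As $C\to\infty$, the weights $\hat\beta_i$ converge to the minimum-norm unregularized solutions. By dominated convergence, the bounds for $M=1$ also hold at $C=\infty$.

**Remark 2.** Without clipping, the dependence on $C$ is unavoidable. Take $n_c=2$, $n_h=1$ and $C\ge16$. Let $h=0$ in class 2. In class 1, let $h=1$ with probability $1/(2n_1)$ and $h=C^{-1/2}$ otherwise. With probability at least $\frac12$ the value $1$ is not observed, and then $\hat\beta_1=\sqrt C/2$. Thus $\mathbb E\overline{\mathcal R}(\hat s)\ge C/(64n_1)$, whereas $\mathcal A_C\le2$.

### 4.2. High-probability risk of Algorithm 2

In Lemmas 4–7, only the retained classes are considered, $n_j$ denotes the size of class $j$ in each of the three samples, and $n_*=\min_jn_j$. The first lemma is what allows the subtasks to share a confidence budget.

**Lemma 4.** *Let $\eta>0$. Suppose that random variables $Z_{ij}$ satisfy*

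$$\mathbb E\exp\Big(\eta\sum_{j\in J}n_jZ_{i(j)j}\Big)\le2^{|J|}$$

*for every set of classes $J$ and every map $j\mapsto i(j)$. Then, for $u>0$, with probability at least $1-e^{-u}$,*

$$\sum_{i,j}\pi_{ij}(Z_{ij})_+\le\frac2\eta\Big(2\varepsilon+\frac u{n_*}\Big).$$

*Proof.* For $0<p\le1$ we have $e^{px_+}\le1+pe^x$. Apply this with $p=n_*/n_j$ and expand the product over $j$:

$$\mathbb E\exp\Big(\eta n_*\sum_j(Z_{i(j)j})_+\Big)\le\prod_j\Big(1+\frac{2n_*}{n_j}\Big)\le e^{2n_*\varepsilon}.$$

Average over random maps with $\mathbb P(i(j)=i)=\pi_{ij}/2$. The inequalities of Jensen and Markov finish the proof. □

We will combine this with a consequence of Hoeffding's inequality. If $\rho$ is the centered mean of $n$ independent variables, each in an interval of length $2$, then $\mathbb P(n\rho^2/6>t)\le2e^{-3t}$. Hence

$$\mathbb Ee^{n\rho^2/6}\le2. \tag{8}$$

We now analyze one run. Fix affine functions $g_i^*$ with $L_i(g_i^*)<\infty$, and define

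$$f_{ij}^*=2\Big[\frac{g_i^*+b_{ij}}2\Big]_1-b_{ij},\qquad \psi_{ij}=(g_i^*-b_{ij})^2-(f_{ij}^*-b_{ij})^2\ge0.$$

Then $L_i(g_i^*)=L_i^0+\Psi_i$, where

$$L_i^0=\sum_j\pi_{ij}P_j(f_{ij}^*-b_{ij})^2,\qquad \Psi_i=\sum_j\pi_{ij}P_j\psi_{ij}.$$

Put

$$\omega(u)=4\int_{1/4}^{1/2}I[u\le t]\,\frac{dt}t,\qquad \hat\Psi_i=\sum_{a\in\mathcal S_1}\omega(U_a)w_{ia}\psi_{iy_a}(x_a).$$

On $[0,1]$, the function $\omega$ takes values in $[0,3]$, has integral $1$, and vanishes beyond $\frac12$.

The next proof compares a forward and a backward martingale along a suffix average. This device is due to Aden-Ali et al. [12] and was used for agnostic classification in Ref. [13]. Absorbing martingale variances in a quadratic offset also appears in Ref. [14].

**Lemma 5.** *For $u>0$, with probability at least $1-2e^{-u}$ over $\mathcal S_1$ and $(U_a)$,*

$$\sum_i\big(L_i(\bar f_i)-L_i^0-\tfrac12\hat\Psi_i\big)_+\le c(\varepsilon+u/n_*).$$

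*Proof.* For $|f|\le1$ and $\alpha\in[0,1]$, let

$$G_{ij}^\alpha(f)=(f-b_{ij})^2-(f_{ij}^*-b_{ij})^2+\alpha(f-f_{ij}^*)^2.$$

We omit indices in pointwise statements. Since $G^1(f)=2(f-b)(f-f^*)$ and $|f-f^*|\le4$, we have $|G^\alpha(f)|\le8|f-f^*|\le32$. Using $e^x-1\le x+x^2$ for $|x|\le1$, we get

$$e^{G^{2/3}/192}-1\le G^1/192,\qquad e^{-G^{2/3}/192}-1\le-G^{1/3}/192. \tag{9}$$

*Step 1: a deterministic inequality.* Let $\bar g=(g^*+b)/2$. Clipping is a contraction, so for any $g$,

$$G^1([g]_1)=2([g]_1-[\bar g]_1)^2-\tfrac12(f^*-b)^2\le2(g-b)(g-g^*)+\tfrac12\psi.$$

For $g=g_{i,T}$, the weighted sum of $(g-b)(g-g^*)$ over $T$ vanishes by the normal equations. Also, $G^1$ is $8$-Lipschitz on $[-1,1]$. Lemma 2 and Eq. (4) therefore give, for every $T$,

$$\sum_{a\in T}w_{ia}G^1_{iy_a}(f_{i,T\setminus a})(x_a)\le\frac12\sum_{a\in T}w_{ia}\psi_{iy_a}(x_a)+16\varepsilon_i. \tag{10}$$

*Step 2: two martingales.* All time integrals are over $[\frac14,\frac12]$. Define

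$$\rho_j(t)=\frac{\#\{a:y_a=j,\ U_a>t\}}{n_j(1-t)}-1$$

and

$$\begin{aligned}
N_{ij}&=\frac1{n_j}\sum_{a:\,y_a=j,\ 1/4<U_a\le1/2}G_{ij}^{2/3}(f_{i,T_{U_a}\setminus a})(x_a),\\
N_{ij}^{\leftarrow}&=\int\frac1{tn_j}\sum_{a\in T_t:\,y_a=j}G_{ij}^1(f_{i,T_t\setminus a})(x_a)\,dt,\\
N_{ij}^{\rightarrow}&=\int(1+\rho_j(t))\,P_jG_{ij}^{1/3}(f_{i,T_t})\,dt.
\end{aligned}$$

We use the exponential formula for marked point processes [15]: if $\Lambda$ is a continuous compensator and $\phi$ is bounded and predictable, then

$$\mathbb E\exp\Big(\sum_{\text{jumps}}\phi-\int(e^\phi-1)\,d\Lambda\Big)\le1.$$

Fix $J$ and $j\mapsto i(j)$. First condition on $\mathcal S_1$ and let $t$ decrease from $\frac12$. Each member of $T_t$ leaves at rate $1/t$, and the summand that it would contribute to $N_{ij}$ is predictable. By Eq. (9),

$$\mathbb E\exp\Big(\frac1{192}\sum_{j\in J}n_j(N-N^\leftarrow)_{i(j)j}\Big)\le1.$$

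Next let $t$ increase, revealing $x_a$ only at time $U_a$. Each unrevealed index arrives at rate $1/(1-t)$, with a mark of law $P_{y_a}$. Again by Eq. (9),

$$\mathbb E\exp\Big(\frac1{192}\sum_{j\in J}n_j(N^\rightarrow-N)_{i(j)j}\Big)\le1.$$

By Cauchy–Schwarz, Lemma 4 applies to $N^\rightarrow_{ij}-N^\leftarrow_{ij}$ with $\eta=1/384$. It also applies to $Z_{ij}=E_j:=4\int\rho_j(t)^2dt$ with $\eta=1/6$, by Eq. (8), Jensen's inequality and independence across classes.

*Step 3: combination.* The inequality $8|\rho|x\le x^2/3+48\rho^2$ gives $(1+\rho)G^{1/3}\ge G^0-48\rho^2$. By convexity of $G^0$,

$$P_jG^0_{ij}(\bar f_i)\le4N_{ij}^\rightarrow+48E_j.$$

Integrating Eq. (10) gives $4\sum_j\pi_{ij}N_{ij}^\leftarrow\le\frac12\hat\Psi_i+48\varepsilon_i$. Consequently,

$$L_i(\bar f_i)-L_i^0-\tfrac12\hat\Psi_i\le48\varepsilon_i+\sum_j\pi_{ij}\big(4(N_{ij}^\rightarrow-N_{ij}^\leftarrow)+48E_j\big).$$

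Take positive parts, sum over $i$, and apply Lemma 4 twice. □

The functions $\psi_{ij}$ may have only a first moment, so $\hat\Psi_i$ need not concentrate. It is enough, however, that one run is favorable. The next lemma bounds the chance of such a run by a change of measure.

**Lemma 6.** *Let $V_a\ge0$ be independent integrable variables, independent of $(U_a)$, and let $\overline V=\sum_a\mathbb EV_a$. For $k\ge1$, with probability at least $1-2e^{-k}$ over $(V_a)$,*

$$\mathbb P_U\Big(\sum_a\omega(U_a)V_a\le\overline V\Big)\ge p_0:=e^{-8k-11}.$$

*Proof.* If $\sum_a\mathbb P(V_a>0)\le4k$, put $q_a=I[V_a>0]$. Otherwise, choose $t>0$ by continuity so that $q_a=\min\{1,tV_a\}$ satisfies $\sum_a\mathbb Eq_a^2=4k$. In both cases $\mathbb E\exp(\sum_aq_a^2)\le e^{4(e-1)k}$. Hence $\sum_aq_a^2\le8k$ with probability at least $1-e^{-k}$.

Given $(V_a)$, let $\tilde{\mathbb P}$ make the $U_a$ independent, with density $1-q_a$ on $[0,\frac12]$ and $1+q_a$ on $(\frac12,1]$. Call the event in the statement $\Omega$. In the first case, $\tilde{\mathbb P}(\Omega)=1$.

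In the second case, put $Y_a=tV_a(1-q_a)=q_a(1-q_a)\in[0,\frac14]$. Then

$$e^{Y_a}\le1+Y_a+\tfrac23Y_a^2\le1+tV_a-\tfrac13q_a^2.$$

By Markov's inequality, $\sum_aY_a\le t\overline V-k/3$ with probability at least $1-e^{-k}$. Under $\tilde{\mathbb P}$, the sum $t\sum_a\omega(U_a)V_a$ has mean $\sum_aY_a$ and variance at most $3\sum_aq_a^2\le24k$. Cantelli's inequality gives

$$\tilde{\mathbb P}(\Omega)\ge\frac{k}{k+216}\ge\frac1{217}.$$

The likelihood ratio $d\tilde{\mathbb P}/d\mathbb P_U$ has second moment $\prod_a(1+q_a^2)\le e^{8k}$. By Cauchy–Schwarz, $\mathbb P_U(\Omega)\ge217^{-2}e^{-8k}\ge p_0$. □

The last lemma adapts the oracle inequality for $Q$-aggregation [11] to dependent pairs.

**Lemma 7.** *Given the candidates $s^\nu$, with probability at least $1-e^{-k}$ over $\mathcal S_3$,*

$$\sum_iR_i(s_i^\theta)\le\min_\nu\sum_iR_i(s_i^\nu)+ck/n_*.$$

*Proof.* Give each ordered pair $(a,a')$ from different classes the weight

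$$\varpi_{aa'}=\frac1{(n_c-1)n_{y_a}n_{y_{a'}}}.$$

The pairs containing $a$ have total weight $2/n_{y_a}$. Let $\xi^\nu=1-s^\nu_{y_a}(x_a)+s^\nu_{y_a}(x_{a'})\in[-1,3]$. Summing over pairs, put

$$\hat r_\nu=\sum\varpi(\xi^\nu)^2,\qquad \hat D_{\nu\nu'}=\sum\varpi(\xi^\nu-\xi^{\nu'})^2,$$

and let $r,D$ be their expectations. Then $r_\nu=\sum_iR_i(s_i^\nu)$ and

$$\sum_iR_i(s_i^\theta)=\theta^\top r-\tfrac12\theta^\top D\theta. \tag{11}$$

The same identities hold empirically.

Finner's inequality [16] states that $\mathbb E\prod_\alpha Y_\alpha^{t_\alpha}\le\prod_\alpha(\mathbb EY_\alpha)^{t_\alpha}$ for nonnegative functions $Y_\alpha$ of independent variables and $t_\alpha\ge0$, provided that the exponents of the functions depending on any one variable sum to at most $1$. We use the exponents $n_*\varpi_{aa'}/2$.

Let $F$ be $\pm((\xi^\nu)^2-(\xi^{\nu'})^2)$ or $\pm(\xi^\nu-\xi^{\nu'})^2$. Then $|F|\le16$ and $F^2\le36(\xi^\nu-\xi^{\nu'})^2$. Since $\mathbb Ee^{X-\mathbb EX}\le e^{\mathbb EX^2}$ for $|X|\le1$, taking $X=F/216$ gives

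$$\mathbb E\exp\Big(\frac{n_*}{432}\sum\varpi(F-\mathbb EF)\Big)\le\exp\Big(\frac{n_*}{432}\cdot\frac{D_{\nu\nu'}}6\Big).$$

Put $\zeta=432(k+\log(4B^2))/n_*\le ck/n_*$. With probability at least $1-e^{-k}$, every $\hat r_\nu-\hat r_{\nu'}$ and every $\hat D_{\nu\nu'}$ is within $D_{\nu\nu'}/6+\zeta$ of its mean.

The vector $\theta$ minimizes $\theta^\top\hat r-\frac16\theta^\top\hat D\theta$ on the simplex. First-order optimality gives, for each $\nu$,

$$\theta^\top\hat r-\hat r_\nu\le\tfrac13\theta^\top\hat D\theta-\tfrac13(\hat D\theta)_\nu.$$

On the event above, this implies

$$\theta^\top r-r_\nu\le\tfrac7{18}\theta^\top D\theta-\tfrac19(D\theta)_\nu+\tfrac53\zeta.$$

Now apply Eq. (11). □

**Theorem 3.** *For all class distributions, hidden layers and training labels, and all $\delta\in(0,\frac12]$, Algorithm 2 satisfies*

$$\overline{\mathcal R}(s^\theta)\le\mathcal A_\infty+c(n_c-1)\big(\varepsilon+\Phi(\log(1/\delta))\big)$$

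*with probability at least $1-\delta$. Here $\varepsilon$ and $\Phi$ are computed from the original class sizes.*

*Proof.* We keep the conventions of this subsection until Step 4. Let $g_i^*$ minimize $L_i$ over affine functions. By Lemma 1, $L_i^0+\Psi_i\le2$ and $\inf_{\mathcal H}R_i=H(L_i^0+\Psi_i)$.

*Step 1: a good run exists.* Put $Z_i=(L_i(\bar f_i)-L_i^0-\frac12\hat\Psi_i)_+$. Apply Lemma 5 with $u=9k+14$ to $(g_i^*)$. Apply it again to the zero functions, for which $f^*=\psi=0$ and $L^0=2$. Outside an event of probability $4e^{-u}$,

$$\sum_iZ_i+\sum_i(L_i(\bar f_i)-2)_+\le c(\varepsilon+k/n_*). \tag{12}$$

By Markov's inequality, with probability at least $1-e^{-k}$ over $\mathcal S_1$, the conditional probability that Eq. (12) fails is at most $p_0/2$.

Call a run *good* if it satisfies Eq. (12) and

$$\sum_i\frac{\hat\Psi_i-\Psi_i}{4-L_i^0}\le0. \tag{13}$$

Apply Lemma 6 to $V_a=\sum_iw_{ia}\psi_{iy_a}(x_a)/(4-L_i^0)$. With probability at least $1-3e^{-k}$ over $\mathcal S_1$, each run is good with conditional probability at least $p_0/2$. Since $Bp_0/2\ge k$, a good run exists with probability at least $1-4e^{-k}$. Fix the first good run $\nu$. This choice is independent of $\mathcal S_2$ and $\mathcal S_3$.

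*Step 2: comparison with the benchmark.* For $0\le x\le y\le2$,

$$H(y)-H(x)=\frac{4(y-x)}{(4-x)(4-y)}\in\Big[\frac{y-x}{4-x},\ \frac{2(y-x)}{4-x}\Big].$$

The upper estimate remains true for $y>2$. Therefore

$$H(L_i(\bar f_i))\le H(L_i^0)+\frac{\hat\Psi_i}{4-L_i^0}+Z_i\le\inf_{\mathcal H}R_i+\frac{\hat\Psi_i-\Psi_i}{4-L_i^0}+Z_i. \tag{14}$$

*Step 3: the scale.* Write $L,\gamma,\hat\gamma$ for the values at $\bar f_i$, and let $\tau=1/(1+\hat\gamma_+)$. The last term of Eq. (3) is at most $2(\gamma-\hat\gamma_+)^2$. If $\gamma<0$, then $L\ge2(1-\gamma)^2\ge2+2\gamma^2$. So in all cases

$$(\gamma-\hat\gamma_+)^2\le2(\gamma-\hat\gamma)^2+(L-2)_+.$$

Eqs. (2) and (3) now give

$$R_i(s_i^\nu)\le H(L)+3(L-2)_++4(\gamma-\hat\gamma)^2. \tag{15}$$

Furthermore, $(\gamma-\hat\gamma)^2\le\frac12\sum_j\pi_{ij}((\hat P_j-P_j)\bar f_i)^2$. By Eq. (8) and Lemma 4, the sum of these terms over $i$ is at most $c(\varepsilon+k/n_*)$ with probability at least $1-e^{-k}$.

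Combine this with Eqs. (12)–(15) and Lemma 7. With probability at least $1-6e^{-k}=1-\delta$,

$$\sum_iR_i(s_i^\theta)\le\sum_i\inf_{\mathcal H}R_i+c(\varepsilon+k/n_*).$$

*Step 4: the discarded classes.* Return to the original sizes, ordered as $n_1\le\dots\le n_{n_c}$, and let $k_0=\log(1/\delta)\ge k/4$. The number $r$ in Algorithm 2 satisfies $r\le\Phi(k_0)$. If $r<n_c$, then

$$\Phi(k_0)=r+\frac{k_0-\sum_{j\le r}n_j}{n_{r+1}}\ge\frac{k_0}{n_{r+1}}.$$

Splitting reduces each retained size by a factor of at most $5$, so $k/n_*\le20\Phi(k_0)$. At most $2\varepsilon$ classes have fewer than three instances. Eq. (5) completes the proof, including the case where fewer than two classes remain. □

The rate stated in the abstract agrees with $\varepsilon+\Phi(\log(1/\delta))$ up to a factor of $2$. For equal class sizes $n$, this quantity is at most $(n_cn_h+\log(1/\delta))/n$. Even optimal bounds for the individual subtasks, joined by a union bound, would give only $n_c(n_h+\log(n_c/\delta))/n$.

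## 5. Lower bounds

The lower bounds hold for every fixed hidden layer with linearly independent neurons. We use Assouad's method and the two-point method [17].

**Theorem 4.** *Suppose that $n_h\ge2$ and that the vectors $h(x)$ span $\mathbb R^{n_h}$. Fix the class sizes and a possibly randomized learning rule with arbitrary scores $s$.*

*(a) There are class distributions for which*
$$\mathbb E\overline{\mathcal R}(s)-\mathcal A_\infty\ge c'(n_c-1)\varepsilon.$$
*For independent labels, the same holds with $mp_j$ in place of $n_j$.*

*(b) For every $\delta\in(0,\frac1{16})$, there are class distributions for which, with probability greater than $\delta$,*
$$\overline{\mathcal R}(s)-\mathcal A_\infty\ge c'(n_c-1)\big(\varepsilon+\Phi(\log(1/\delta))\big).$$

*Proof.* *Step 1: selecting classes.* Take numbers $\alpha_j\in[0,\frac12]$, and relabel the classes so that these are nonincreasing. Let $r$ be the largest index with $(n_c-1)\alpha_r\ge2\sum_{j<r}\alpha_j$. Then

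$$\frac1{n_c-1}\sum_{j\le r,\,j\ne i}\alpha_j\le\frac{\alpha_i}2\qquad(i\le r). \tag{16}$$

If $r<n_c$, maximality gives

$$\sum_{j>r}\alpha_j^2\le(n_c-1)\alpha_{r+1}^2\le2\alpha_{r+1}\sum_{j\le r}\alpha_j\le2\sum_{j\le r}\alpha_j^2.$$

Thus, in all cases, $S:=\sum_{j\le r}\alpha_j^2\ge\frac13\sum_j\alpha_j^2$.

*Step 2: reduction to signs.* Let $N=\lfloor n_h/2\rfloor$, and choose $2N$ points $x_l^\pm$ with linearly independent features. Every function on these points is realized by $\mathcal H$. For $\sigma\in\{\pm1\}^{r\times N}$, put $t_{jl}=\sigma_{jl}\alpha_j$ if $j\le r$ and $t_{jl}=0$ otherwise. Set

$$P_j(x_l^\pm)=\frac{1\pm t_{jl}}{2N}.$$

By Lemma 1, $R_i$ is minimized by $s_i^*=\tau(P_i-Q_i)/(P_i+Q_i)$ for some $\tau\ge\frac12$. With $\bar t=\sum_{j\ne i}\pi_{ij}t_{jl}$,

$$s_i^*(x_l^+)-s_i^*(x_l^-)=\frac{4\tau(t_{il}-\bar t)}{4-(t_{il}+\bar t)^2}.$$

For $i\le r$, Eq. (16) shows that $\sigma_{il}$ times this difference is at least $\alpha_i/4$.

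Let $\hat\sigma_{il}$ be the sign of $s_i(x_l^+)-s_i(x_l^-)$, with ties counted as $+1$. With $u=s_i-s_i^*$,

$$R_i(s_i)-R_i(s_i^*)=(P_i\otimes Q_i)(u(x)-u(x'))^2\ge\operatorname{Var}_{P_i}u\ge\frac3{16N}\sum_l\big(u(x_l^+)-u(x_l^-)\big)^2.$$

The last step conditions on $l$. It follows that

$$\overline{\mathcal R}(s)-\mathcal A_\infty\ge\frac{3(n_c-1)}{256}\,d(\hat\sigma,\sigma),\qquad d(\hat\sigma,\sigma)=\frac1N\sum_{i\le r}\sum_l\alpha_i^2I[\hat\sigma_{il}\ne\sigma_{il}]. \tag{17}$$

*Step 3: the term $\varepsilon$.* Flipping $\sigma_{il}$ changes the law of the sample by a Kullback–Leibler divergence of

$$\frac{n_i\alpha_i}N\log\frac{1+\alpha_i}{1-\alpha_i}\le\frac{4n_i\alpha_i^2}N.$$

Choose $\alpha_j^2=\frac18\min\{1,N/n_j\}$, so that $S\ge c'\varepsilon$. By Pinsker's inequality, the total variation distance is at most $\frac12$. Under uniform $\sigma$, each sign is therefore wrong with probability at least $\frac14$, and $\mathbb Ed\ge S/4$.

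By Eq. (17), this proves (a). For independent labels, the divergence is the same with $mp_i$ in place of $n_i$. Since $d\le S$, we also obtain $\mathbb P(d\ge S/8)\ge1/7$ for some $\sigma$.

*Step 4: the term $\Phi$.* Let $(u_j)$ attain $\Phi(\log(1/\delta))$, and choose $\alpha_j^2=u_j/8$. Then $S\ge\Phi(\log(1/\delta))/24$. The laws for $\sigma\equiv1$ and $\sigma\equiv-1$ have divergence $\mathrm{KL}\le\frac12\log(1/\delta)$.

By the Bretagnolle–Huber inequality, the two error probabilities of any test between them sum to at least $\frac12e^{-\mathrm{KL}}\ge\sqrt\delta/2$. Since $d(\hat\sigma,1)+d(\hat\sigma,-1)=S$, under one of these laws $d\ge S/2$ with probability at least $\sqrt\delta/4>\delta$.

Taking the stronger of the constructions in Steps 3 and 4 proves (b). □

## 6. Conclusion and future work

The minimax expected excess risk for the square surrogate of $AUC_M$ over an ELM hypothesis space is of order $(n_c-1)\sum_j\min\{1,n_h/n_j\}$. It is attained by centering and clipping the output of $ELM_M^{AUC}$. At confidence $1-\delta$, the additional cost is of order $(n_c-1)\Phi(\log(1/\delta))$.

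Two questions remain open. One is how far the number of runs in Algorithm 2 can be reduced. The other is the optimal choice of $n_h$ once the approximation error of the random hidden layer is included.
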